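\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\e}{\mathbf{e}}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{Noise-driven identification of a single module with an uncorrelated output disturbance: linear methods are sensor-optimal within a factor of two}
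\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A single module in a dynamic network can be identified from the disturbances that drive the network, provided that suitable signals are measured. The known rules for selecting these signals belong to particular identification methods. This work bounds how many sensors any other method based on second-order data can save. We consider networks with known topology, arbitrary feedback, strictly proper rational modules of unrestricted order, and a full-rank disturbance spectrum with a known zero pattern. A path condition is shown to be necessary for generic identifiability. It is also sufficient if the output of the module reaches a sensor and everything outside the equation of the output is known. For the main result, the disturbance at the output must be uncorrelated with the other disturbances, and sensors must be allowed at the output and its in-neighbors. If any method identifies the module from $c$ sensors without external excitation, then at most $2c-1$ sensors suffice for the classical direct method or for a ratio of two determinants of cross-spectra. The factor two cannot be lowered for these methods. The optimal number of sensors lies between $\tau$ and $2\tau+1$ for an explicit graph parameter $\tau$, both bounds are attained, and approximation within any constant factor is NP-hard. When all nodes can carry sensors and actuators, the same methods are optimal within a factor of three, plus one sensor, for every actuator budget.
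\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{nterconnected} dynamic systems, such as power grids, process plants and biological networks, often have to be modeled from operating data, because injecting test signals is costly or not allowed. A common description is a network of transfer functions \cite{GW,VdH}, in which the vertices are signals and the edges, called modules, are causal linear systems. When only one module is of interest, one would like to identify it with few sensors.

Many methods address this problem, each with its own rule for selecting signals. The classical direct method measures the output of the module and all its in-neighbors \cite{VdH}. Other selections block parallel paths, loops and confounding variables \cite{Dankers16,MS}, absorb confounding into a multivariable noise model \cite{RV}, or use instrumental variables \cite{Dankers15}. Necessary conditions and optimal selections are available for specified prediction error schemes \cite{JM1,JM2}. They do not exclude that a different method needs far fewer sensors.

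A statement about all methods is a statement about \emph{network identifiability} \cite{Weerts}. Exact graphical conditions are known when all nodes are excited \cite{HGB} or all nodes are measured \cite{ShiFull}. With partial excitation and measurement there are algebraic tests for local identifiability \cite{LH,HMA}, which is in general weaker than uniqueness \cite{Hansson}. Our starting point is the work of Shi, Cheng and Van den Hof \cite{Shi}, which gives graphical conditions for this setting and lets noise act as excitation. Three issues remain there. The necessary and the sufficient conditions do not match. The noise is moved to the measured nodes by a spectral factorization, which can erase the knowledge that certain disturbances are uncorrelated. Finally, the allocation procedures and the indirect estimators use external excitation only.

In this paper, we close the gap between necessity and sufficiency up to a factor of two in the number of sensors. The modules are strictly proper and of unrestricted order, and the disturbances have full rank. The main result assumes that the disturbance at the output of the module is uncorrelated with the others, and that the output and its in-neighbors are accessible. Feedback and confounding through unmeasured nodes are unrestricted. Under these assumptions, whenever a module is generically identifiable from $c$ sensors and no actuator, one of two linear methods identifies it from at most $2c-1$ sensors. To our knowledge, this is the first guarantee for noise-driven sensor selection that holds against all second-order methods.

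Several tools come from statistics. The doubled graph used below is the trek construction of \cite{STD}, which was carried over to spectra in \cite{Reiter}. Determinantal instrumental variable formulas appear in \cite{Weihs}, and necessary conditions for fully observed static models appear in \cite{FDD,Weihs}. Letting a measured variable stand in for an unmeasured confounder is the idea behind proxy methods \cite{Miao}. The new step is to show that such a formula, or else the direct method, can be obtained from \emph{every} identifying experiment at a bounded cost.

Section~\ref{sec:graph} introduces the doubled graph. Sections~\ref{sec:nec} and~\ref{sec:suf} develop the necessary and the sufficient conditions. Section~\ref{sec:alloc} contains the main theorem and its tightness, and Section~\ref{sec:ind} treats estimation. The longer proofs are in the appendix.

\section{Preliminaries and problem formulation}
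\subsection{Dynamic networks}
The internal signals $w_u$, indexed by the nodes $u\in\cW=\{1,\dots,L\}$, satisfy
\begin{equation}\label{eq:net}
w(t)=G(q)w(t)+Rr(t)+v(t),
\end{equation}
where $q^{-1}$ is the unit delay. The matrix $R$ consists of the columns of the identity that belong to a set $\cR\subseteq\cW$ of excited nodes, which may be empty. The measured nodes form a set $\cC$, and $(\cR,\cC)$ is called an \emph{experiment}. The disturbance $v$ is stationary with zero mean, is uncorrelated with $r$, and has spectrum $\Omega$.

Two graphs on $\cW$ are given. A directed graph without self-loops has an edge $u\to s$ when $G_{su}$ may be nonzero. An undirected graph has an edge $u\sim s$ when $v_u$ and $v_s$ may be correlated.

\begin{assumption}\label{ass:1}
The pair $M=(G,\Omega)$ is real rational and respects both graphs. Moreover,
\begin{enumerate}
\item $G$ is stable and strictly proper;
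\item $T\triangleq(I-G)^{-1}$ is stable;
\item $\Omega$ is bounded, Hermitian and positive definite on the unit circle.
\end{enumerate}
\end{assumption}

Write $F^\star(z)=F(1/z)^\top$ and $\Phi\triangleq T\Omega T^\star$. The first and second moments of the measured signals are described by
\begin{equation}\label{eq:data}
T_{\cC\cR}\quad\text{and}\quad\Phi_{\cC\cC},
\end{equation}
where subscripts select rows and columns. We call \eqref{eq:data} the \emph{data}. For Gaussian disturbances, the measurements contain no other information about $M$.

\subsection{Model sets and identifiability}
The model set $\cM$ consists of all pairs that satisfy Assumption~\ref{ass:1}. As is usual for necessary conditions \cite{Weerts,HGB}, the orders are not bounded. We give $\cM$ the topology of uniform convergence on the unit circle. The target is a module $G_{ji}$ on an edge $i\to j$.

\begin{definition}
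The module $G_{ji}$ is \emph{identifiable at} $M\in\cM$ if all models in $\cM$ with the same data as $M$ have the same $G_{ji}$. It is identifiable at $M$ \emph{in a known environment} if this holds for the models that agree with $M$ outside row $j$ of $G$ and row and column $j$ of $\Omega$. Either property holds \emph{generically} if it holds at all models of an open dense subset of $\cM$.
\end{definition}

Genericity restricts the true model only. The competing models are arbitrary.

\begin{example}\label{ex:1}
Consider the nodes $1,2,3,4,c_1,\dots,c_\nu$, with edges
\[
1\to2,\quad 2\to3\to1,\quad 2\to4\to c_l,\quad c_l\to1,\quad c_l\to2
\]
for all $l$. Only $v_1,v_3,v_4$ are mutually correlated, there is no actuator, and the target is $G_{21}$. Every signal depends on $v_2$, so none is a valid instrument on its own. The direct method uses $\nu+2$ sensors.

Suppose that $w_1$ and $w_2$ are measured but some $c_l$ is not. After elimination of the unmeasured nodes, the disturbances at the measured nodes among $1,2,3,4$ form one connected correlation block. If the spectral factor in \cite{Shi} is left unstructured on this block, the conditions given there fail. We will see that five sensors suffice for every $\nu$.
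\end{example}

\subsection{Problem formulation}
Let $\cR$ and a set $\cA\subseteq\cW$ of accessible nodes be given. We study the \emph{sensor number} $\sigma$, the smallest size of a set $\cC\subseteq\cA$ for which $G_{ji}$ is generically identifiable. The corresponding number in a known environment is $\sigma_0\le\sigma$. The goal is to estimate $\sigma$ from the graphs and to approach it with an explicit method.

\subsection{Notations and definitions}
Let $\cN$ be the set of in-neighbors of $j$, and put
\[
\cN'=\cN\setminus\{i\},\qquad \cK=\{j\}\cup\{u:u\sim j\}.
\]
Ranks and spans are over the field of real rational functions, and $\e_u$ is a standard basis column. A single vertex counts as a path. The maximum number of vertex disjoint paths from $\cS$ to $\cO$ is $b_{\cS\to\cO}$. By Menger's theorem \cite{Schrijver}, it equals the minimum size of an $\cS$--$\cO$ \emph{disconnecting set}, that is, a vertex set meeting all paths from $\cS$ to $\cO$. It is computed by a maximum flow.

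A \emph{parallel path} is a path from $i$ to $j$ other than the target edge. Let $\kappa$ be the smallest size of a subset of $\cW\setminus\{i,j\}$ that meets all parallel paths.

\section{Doubled graph for noise excitation}\label{sec:graph}
We keep the disturbances where they enter and use the identity
\begin{equation}\label{eq:Psi}
\Psi\triangleq
\left(I-\begin{bmatrix}G&\Omega\\0&G^\star\end{bmatrix}\right)^{-1}
=\begin{bmatrix}T&\Phi\\0&T^\star\end{bmatrix}.
\end{equation}
Index the first block by $\cW$ and the second by a copy $\bar\cW=\{\bar u:u\in\cW\}$. Then $\Psi$ is the transfer matrix of the \emph{doubled graph}, which has
\begin{itemize}
\item edges $u\to s$ and $\bar s\to\bar u$ for every module $G_{su}$;
\item an edge $\bar u\to s$ whenever $u=s$ or $u\sim s$.
\end{itemize}
All paths below are taken in this graph. By \eqref{eq:Psi}, the data amount to the submatrix of $\Psi$ with rows $\cC\cup\bar\cR$ and columns
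\[
\cX\triangleq\cR\cup\bar\cC .
\]
A sensor thus supplies a source as well as an output.

\begin{lemma}\label{lem:rank}
Every model satisfies $\rank\Psi_{\cO\cS}\le b_{\cS\to\cO}$ for all $\cS,\cO\subseteq\cW\cup\bar\cW$. Call a model \emph{regular} if equality holds for all $\cS,\cO$. The regular models contain an open dense subset of $\cM$.
\end{lemma}

The in-neighbors of $j$ in the doubled graph form the set $\cP\triangleq\cN\cup\bar\cK$, and we write $\cP'=\cP\setminus\{i\}$. Row $j$ of \eqref{eq:Psi} gives, for any set $\cS$ of columns,
\begin{equation}\label{eq:row}
\Psi_{j\cS}-I_{j\cS}=G_{ji}\Psi_{i\cS}+G_{j\cN'}\Psi_{\cN'\cS}+\Omega_{j\cK}\Psi_{\bar\cK\cS}.
\end{equation}

\section{Necessary graphical conditions}\label{sec:nec}
Equation \eqref{eq:row} suggests the \emph{path condition}
\begin{equation}\label{eq:path}
b_{\cX\to\cP}=b_{\cX\to\cP'}+1 .
\end{equation}
At a regular model, it says that $\Psi_{i\cX}$ is not in the row span of $\Psi_{\cP'\cX}$. Its necessity does not follow from the noise-free theory, because the two halves of the doubled graph cannot be perturbed independently. It holds nevertheless, for any correlation graph.

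\begin{theorem}\label{th:nec}
At a regular model, $G_{ji}$ is identifiable in a known environment if and only if \eqref{eq:path} holds and there is a path from $j$ to $\cC$. If \eqref{eq:path} fails, there are arbitrarily close models with the same data and a different $G_{ji}$. In particular, \eqref{eq:path} is necessary for generic identifiability.
\end{theorem}

Two further conditions carry over from \cite[Lemmas~1 and~2]{Shi} to the present model set.

\begin{lemma}\label{lem:old}
If $G_{ji}$ is generically identifiable, then $i,j\in\cC\cup\cR$ and $|\cC|\ge\kappa+1$.
\end{lemma}

\section{Sufficient conditions}\label{sec:suf}
\subsection{Two linear methods}
The first method is the indirect formula of \cite{Shi}, applied to the doubled graph. It is a dynamic counterpart of the formulas in \cite{Weihs}.

\begin{proposition}\label{pr:det}
Let $i,j\in\cC$. Suppose that $\cS\subseteq\cX$ and $\cO\subseteq(\cC\setminus\{i\})\cup\bar\cR$ satisfy
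\begin{enumerate}
\item $b_{\cS\to\cO\cup\{i\}}=|\cS|=|\cO|+1$;
\item $b_{\cS\to\cO\cup\cP'}=|\cO|$.
\end{enumerate}
Then $G_{ji}$ is identifiable at every regular model, and
\begin{equation}\label{eq:det}
G_{ji}=\det\begin{bmatrix}\Psi_{j\cS}-I_{j\cS}\\ \Psi_{\cO\cS}\end{bmatrix}\Big/
\det\begin{bmatrix}\Psi_{i\cS}\\ \Psi_{\cO\cS}\end{bmatrix}.
\end{equation}
\end{proposition}
\begin{proof}
Both determinants are functions of the data, and the denominator is nonzero at a regular model. In any model with the same data, the rows of $\Psi_{\cO\cS}$ are therefore independent. By condition 2) and Lemma~\ref{lem:rank}, they span the rows of $\Psi_{\cP'\cS}$. Substituting \eqref{eq:row} into the numerator gives \eqref{eq:det} for that model.
\end{proof}

The second method is the direct method of \cite{VdH}.

\begin{proposition}\label{pr:direct}
If $\cK=\{j\}$ and $\cC=\cN\cup\{j\}$, then $G_{ji}$ is identifiable at every model.
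\end{proposition}
\begin{proof}
Set $r=0$ and write $v_j=He$, with $e$ white and $H$ monic, stable and stably invertible. Then $e(t)$ is uncorrelated with the strict past of $w$. Hence $(1-H^{-1})w_j+H^{-1}G_{j\cN}w_\cN$ is the best linear predictor of $w_j$ from the strict past of $w_\cC$. Since $\Phi_{\cC\cC}$ is positive definite, it determines both filters, and thus $G_{j\cN}$.
\end{proof}

\begin{example}
In Example~\ref{ex:1}, take $\cS=\{\bar2,\bar3,\bar4\}$ and $\cO=\{4,c_1\}$. The paths $\bar3\to1$, $\bar4\to4$ and $\bar2\to\bar c_1\to c_1$ are disjoint, and $\{\bar2,4\}$ disconnects $\cS$ from $\cO\cup\cP'$. Five sensors therefore give
\[
G_{21}=\frac{\det\Phi_{(2,4,c_1),(2,3,4)}}{\det\Phi_{(1,4,c_1),(2,3,4)}} .
\]
The single signal $w_{c_1}$ accounts for all the confounders and for the feedback of $v_2$.
\end{example}

\subsection{Completing an experiment}
The mechanism of this example is general. The rows of $\Psi_{\cP'\cX}$ may be numerous, but under \eqref{eq:path} fewer than $|\cX|$ of them form a basis, and only a basis has to be observed. A row $u\in\cN'$ is observed with a sensor. The row $\bar j$ seems to require an actuator. However, the paths $\bar j\to\bar u\to u$ force it into the span of the rows $\cN'$ whenever $|\cX|\le|\cN|$.

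\begin{theorem}\label{th:complete}
Let $(\cR,\cC)$ satisfy \eqref{eq:path}, and let $n=|\cR|+|\cC|$.
\begin{enumerate}
\item Suppose that $\cK=\{j\}$ and $n\le|\cN|$. Then there is a set $\cO\subseteq\cN'$ with $|\cO|\le n-1$ such that Proposition~\ref{pr:det} applies to the experiment $(\cR,\cC\cup\cO\cup\{i,j\})$.
\item For any $\cK$ and $n$, Proposition~\ref{pr:det} applies after measuring $i$ and $j$ and adding at most $n-1$ further devices. Each of these is a sensor in $\cN'$ or an actuator in $\cK$.
\end{enumerate}
In both cases the additions can be found in polynomial time.
\end{theorem}

The actuators in the second part cannot be dispensed with.

\begin{example}\label{ex:corr}
Take four nodes $i,j,k,l$, all measured, with modules $G_{ji}$ and $G_{lk}$ and no actuator. All pairs except $\{j,l\}$ and $\{i,k\}$ are correlated. Then $\cP=\{i,\bar i,\bar j,\bar k\}$, and \eqref{eq:path} holds because of the edge $\bar l\to i$.

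Add $\delta$ to $G_{ji}$ and $\eta$ to $G_{lk}$, and replace $v_j,v_l$ by $v_j-\delta v_i$ and $v_l-\eta v_k$. This preserves $w$. It preserves the zero pattern if $\delta\Omega_{il}+\Omega_{jk}\eta^\star=0$. On a nonempty open set of models, $\Omega_{il}/\Omega_{jk}$ has no zeros or poles on the unit circle and has winding number two. It then equals $z^2f_1f_2^\star$, with $f_1,f_2$ stable and stably invertible. The choice $\delta=z^{-1}/f_1$, $\eta=-z^{-1}f_2$ shows that $G_{ji}$ is not generically identifiable.
\end{example}

\section{Actuator and sensor allocation for identifiability}\label{sec:alloc}
\subsection{Optimality within a factor of two}
\begin{assumption}\label{ass:2}
The disturbance $v_j$ is uncorrelated with the other disturbances, and $\cN\cup\{j\}\subseteq\cA$.
\end{assumption}

The assumption concerns the full network \eqref{eq:net}. After unmeasured nodes are eliminated, the disturbance at $j$ may be correlated with all the others. Accessibility only means that a sensor is allowed.

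Define the graph parameter
\[
\tau\triangleq\min\{|\cC|:\ \cC\subseteq\cA,\ (\cR,\cC)\text{ satisfies \eqref{eq:path}}\}.
\]
Let $\lambda$ be the smallest size of a set $\cC\subseteq\cA$ to which Proposition~\ref{pr:det} or Proposition~\ref{pr:direct} applies. The following is the main result.

\begin{theorem}\label{th:main}
Under Assumptions~\ref{ass:1} and~\ref{ass:2},
\begin{equation}\label{eq:main}
\tau\le\sigma_0\le\sigma\le\lambda\le2\tau+|\cR|+1,
\end{equation}
and $\sigma_0\le\tau+1$. If $\cR=\emptyset$, then also $\lambda\le2\sigma-1$.
\end{theorem}
\begin{proof}
Propositions~\ref{pr:det} and~\ref{pr:direct} give $\sigma\le\lambda\le|\cN|+1$. Theorem~\ref{th:nec} gives $\tau\le\sigma_0$. Adding a sensor at $j$ preserves \eqref{eq:path}, since it only adds a column. Hence the same theorem gives $\sigma_0\le\tau+1$.

Let $\cC$ attain $\tau$, and put $n=\tau+|\cR|$. If $n>|\cN|$, then $\lambda\le|\cN|+1\le n$. Otherwise Theorem~\ref{th:complete} gives $\lambda\le\tau+(n-1)+2$. This proves \eqref{eq:main}.

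If $\cR=\emptyset$, repeat the argument with a set $\cC$ that attains $\sigma$. It already contains $i$ and $j$ by Lemma~\ref{lem:old}, so at most $\sigma-1$ sensors are added.
\end{proof}

Without actuators, no estimator based on the data can therefore halve the number of sensors of the two linear methods. Since $\lambda\le2\sigma_0+1$, even exact knowledge of the rest of the network saves at most about half of them.

The proof also gives an allocation procedure: find a smallest set that satisfies \eqref{eq:path}, then complete it or use the direct method. Enumeration finds such a set with $O(L^{\tau})$ maximum flow computations.

Next let the actuators be placed freely. Write $\sigma(m)$ and $\lambda(m)$ for the minima of $\sigma$ and $\lambda$ over all $\cR$ with $|\cR|\le m$.

\begin{corollary}
Let Assumptions~\ref{ass:1} and~\ref{ass:2} hold with $\cA=\cW$. Then $\lambda(m)\le3\sigma(m)+1$ for every $m$. For $m\ge\kappa+2$,
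\[
\kappa+1\le\sigma(m)\le\lambda(m)\le\kappa+2 .
\]
\end{corollary}
\begin{proof}
Lemma~\ref{lem:old} gives $\sigma(m)\ge\kappa+1$. If $m\le\kappa+1$, then $m\le\sigma(m)$ and \eqref{eq:main} applies. Otherwise, as in \cite{Shi}, take a set $\cD$ of $\kappa$ nodes that blocks the parallel paths, and excite and measure $\cD\cup\{i,j\}$. Proposition~\ref{pr:det} applies with $\cS=\cD\cup\{i,j\}$ and $\cO=\cD\cup\{j\}$, because every path from $i$ to $\cP'$ meets $\cO$.
\end{proof}

\subsection{Tightness and complexity}
\begin{theorem}\label{th:tight}
The following statements hold already for mutually uncorrelated disturbances, $\cR=\emptyset$ and $\cA=\cW$.
\begin{enumerate}
\item For every $t\ge2$, some network has $\sigma=\tau=t$.
\item For every $t\ge2$, some acyclic network has $\tau=t$ and $\sigma=2t+1$.
\item There are acyclic networks with $\lambda/\sigma$ arbitrarily close to two.
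\item Approximating $\sigma$ within any constant factor is NP-hard, even for acyclic networks.
\end{enumerate}
\end{theorem}

By the second statement, not knowing the environment can cost a factor arbitrarily close to two. In the third, a method that reuses a small group of sensors in several steps saves almost half of the sensors. The fourth contrasts with allocation under a large actuator budget, which is a minimum cut problem. Hardness is known for the search for particular kinds of instruments \cite{ZL}. Here it concerns the optimum over all methods.

\section{Indirect identification methods}\label{sec:ind}
Inserting consistent estimates of \eqref{eq:data} into \eqref{eq:det} gives a consistent estimate of $G_{ji}$ at each frequency where the denominator is nonzero. No noise model is needed, and both $r$ and $v$ serve as excitation.

The formula may be ill-conditioned. To assess this, consider part 1) of Theorem~\ref{th:complete} with $\cR=\emptyset$. Fix a regular model and a frequency in $(0,\pi)$ at which no nonzero minor of $\Psi$ vanishes, and evaluate all quantities there. The rows of $\Phi_{\cO\cC}$ are a basis for the rows of $\Psi_{\cP'\bar\cC}$, so \eqref{eq:row} gives
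\[
\Phi_{j\cC}=G_{ji}\Phi_{i\cC}+\beta\Phi_{\cO\cC}
\]
for a unique row $\beta$. Let $\Phi_\varepsilon$ be the spectrum of the residual $\varepsilon=w_j-G_{ji}w_i-\beta w_\cO$. Let $\rho>0$ be the distance from $\Phi_{i\cC}$ to the row span of $\Phi_{\cO\cC}$ in the norm $\|x\|^2=x\Phi_{\cC\cC}^{-1}x^\star$.

\begin{proposition}\label{pr:var}
In this setting, suppose that $N$ independent circular complex Gaussian samples of $w$ with covariance $\Phi$ are drawn. Regress $w_j$ on $(w_i,w_\cO)$ by two-stage least squares with instruments $w_\cC$. The resulting estimate of $G_{ji}$ has asymptotic variance $\Phi_\varepsilon/(N\rho^2)$. Every unbiased estimator based on the samples of $w_\cC$ has variance at least $\Omega_{jj}/(4N\rho^2)$.
\end{proposition}

This sampling model is the usual idealization of Fourier coefficients near one frequency. Within it, the factor $\rho^{-2}$ is inherent in the original experiment. We do not bound the remaining factor $\Phi_\varepsilon/\Omega_{jj}$.

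\section{Conclusion}
For strictly proper networks of unrestricted order with full-rank disturbances, a path condition in the doubled graph bounds from below the number of sensors of every second-order method. If the output disturbance is uncorrelated with the others, the output and its in-neighbors are accessible, and there is no actuator, two linear methods need fewer than twice the optimal number. This factor is tight for these methods.

We have not characterized identifiability from an arbitrary fixed sensor set in an unknown environment. For a correlated output disturbance, our completion may add actuators, and Example~\ref{ex:corr} shows that a result with sensors only would need a stronger necessary condition.

\appendix
\section*{Proof of Lemma~\ref{lem:rank}}
We use the following known fact \cite{Mason,HGB}. If $A$ is the adjacency matrix of a directed graph with independent indeterminates on its edges, then $[(I-A)^{-1}]_{\cO\cS}$ has rank $b_{\cS\to\cO}$. Substituting the weights in \eqref{eq:Psi} cannot raise the rank, which proves the inequality.

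Fix a nonreal $z_0$ on the unit circle. Adding $\alpha_1z^{-1}+\alpha_2z^{-2}$ with small real $\alpha_1,\alpha_2$ to a module moves its value at $z_0$ over a complex neighborhood. The same holds for an off-diagonal entry of $\Omega$, with the transposed entry adjusted accordingly. Diagonal entries can be shifted by real constants. Small changes preserve Assumption~\ref{ass:1}.

A nonzero polynomial in some complex variables, their conjugates and some real variables does not vanish on an open set. So each minor that is nonzero in the indeterminates is nonzero at $z_0$ on an open dense subset of $\cM$. There are finitely many minors.

\section*{Proof of Theorem~\ref{th:nec}}
Rows indexed by $\cN$ or $\cK$ are padded with zeros to length $L$, and a dot denotes all indices in $\cW$. If $j$ has no path to $\cC$, the data do not depend on $G_{ji}$.

\emph{Necessity of \eqref{eq:path}.} If \eqref{eq:path} fails, regularity gives rational rows $a$ and $p$, supported on $\cN$ and $\cK$, with $a_i\ne0$ and
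\begin{equation}\label{eq:kernel}
aT_{\cdot\cR}=0,\qquad (aT\Omega+p)(T_{\cC\cdot})^\star=0 .
\end{equation}
After multiplication by a scalar, $a$ and $p$ are polynomials in $z^{-1}$ without constant term. For small real $\epsilon\neq0$, put
\begin{gather*}
g=1+\epsilon aT\e_j,\qquad x=aT+p\Omega^{-1},\\
F=I+\epsilon g^{-1}\e_jp\Omega^{-1},
\end{gather*}
and define
\begin{align*}
\tilde G&=G+\epsilon g^{-1}\e_ja,\\
\tilde\Omega&=F\Omega F^\star-\epsilon^2(gg^\star)^{-1}(x\Omega x^\star)\,\e_j\e_j^\top .
\end{align*}
The function $g^{-1}$ is stable, so $\tilde G$ is stable and strictly proper. The rank-one inversion formula gives
\[
\tilde T=T+\epsilon T\e_jaT,\qquad \tilde T\e_j=gT\e_j ,
\]
so $\tilde T$ is stable. The difference $\tilde\Omega-\Omega$ is the sum of $\epsilon g^{-1}\e_jp$, its adjoint, and a multiple of $\e_j\e_j^\top$. Thus $\tilde\Omega$ has the required zero pattern, and it is positive definite for small $\epsilon$. The new model lies in $\cM$, has the same environment, and tends to $M$ as $\epsilon\to0$.

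By \eqref{eq:kernel}, $\tilde T_{\cC\cR}=T_{\cC\cR}$. Furthermore, $\tilde TF=T+\epsilon T\e_jx$. The terms in $\epsilon^2$ then cancel, leaving
\[
\tilde\Phi=\Phi+\epsilon T\e_j\,x\Omega T^\star+\epsilon\,(T\e_j\,x\Omega T^\star)^\star .
\]
Since $x\Omega(T_{\cC\cdot})^\star=0$ by \eqref{eq:kernel}, we get $\tilde\Phi_{\cC\cC}=\Phi_{\cC\cC}$. However, $\tilde G_{ji}\ne G_{ji}$.

\emph{Sufficiency.} Let a model with the same environment have the same data. Write it as
\[
\tilde G=G+\e_j\tilde a,\qquad\tilde\Omega=\Omega+\e_j\tilde p+\tilde p^\star\e_j^\top,
\]
with $\tilde a$ and $\tilde p$ supported on $\cN$ and $\cK$. Then $\tilde T=T(I+\e_jaT)$, where $a=\tilde a/(1-\tilde aT\e_j)$. Expanding and using $j\in\cK$ gives
\[
(I+\e_jaT)\tilde\Omega(I+\e_jaT)^\star-\Omega=\e_jy+y^\star\e_j^\top,
\]
where $y=aT\Omega+p$ for some $p$ supported on $\cK$.

Put $f=T_{\cC j}$, which is nonzero by regularity, and $h=y(T_{\cC\cdot})^\star$. Equality of the data means
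\[
f\,aT_{\cdot\cR}=0,\qquad fh+h^\star f^\star=0 .
\]
A row of the second equation in which $f$ is nonzero shows that $h$ is a multiple of $f^\star$. Absorbing this multiple into $p_j$ yields \eqref{eq:kernel}. This is a linear relation among the rows of $\Psi_{\cP\cX}$, so \eqref{eq:path} forces $a_i=0$. Hence $\tilde G_{ji}=G_{ji}$.

\section*{Proof of Lemma~\ref{lem:old}}
Choose a regular model with $G_{ji}\ne0$ at which the module is identifiable. Suppose that $u\in\{i,j\}$ is neither measured nor excited, and let $D=I+\e_u\e_u^\top$. Then $(DGD^{-1},D\Omega D)$ has the same data and a different $G_{ji}$, a contradiction.

Let $\cN^+$ be the set of out-neighbors of $i$. Suppose that $T_{\cC\cdot}x=0$ for a column $x$ supported on $\cN^+$ with $x_j\ne0$. Scale $x$ to be small, stable and strictly proper. Replacing $G$ by $G+x\e_i^\top$ then changes $G_{ji}$ but not $T_{\cC\cdot}$, and hence not the data. This is impossible, so
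\[
b_{\cN^+\setminus\{j\}\to\cC}<b_{\cN^+\to\cC}\le|\cC| .
\]
A minimum $(\cN^+\setminus\{j\})$--$\cC$ disconnecting set therefore has fewer than $|\cC|$ vertices and misses some path from $j$ to $\cC$. It must then contain an inner vertex of every parallel path. Thus $\kappa<|\cC|$.

\section*{Proof of Theorem~\ref{th:complete}}
Work at a regular model. Let $\cO\subseteq\cP'$ index a basis of the rows of $\Psi_{\cP'\cX}$. By \eqref{eq:path}, the rows $\cO\cup\{i\}$ are independent. Hence $|\cO|\le n-1$, and these rows form a nonsingular square matrix on some set $\cS\subseteq\cX$ of columns. On $\cS$, the rows $\cP'$ remain in the span of the rows $\cO$. By regularity, both conditions of Proposition~\ref{pr:det} hold.

To make the required rows available, measure $i$, $j$ and each $u\in\cO\cap\cN'$, and excite each $k$ with $\bar k\in\cO$. This proves part 2).

For part 1), we have $\cP'=\cN'\cup\{\bar j\}$. The basis can be chosen inside $\cN'$ provided that
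\begin{equation}\label{eq:key}
b_{\cX\to\cN'}\ge b_{\cX\to\cP'} .
\end{equation}
Let $\cD$ be a minimum $\cX$--$\cN'$ disconnecting set. If it meets all paths from $\cX$ to $\bar j$, it disconnects $\cX$ from $\cP'$, and \eqref{eq:key} follows. Otherwise some path from $\cX$ to $\bar j$ avoids $\cD$. For each $u\in\cN'$, it extends by $\bar j\to\bar u\to u$ to a walk ending in $\cN'$. So $\cD$ contains $\bar u$ or $u$, and
\[
b_{\cX\to\cN'}=|\cD|\ge|\cN|-1\ge n-1\ge b_{\cX\to\cP'} .
\]

All the ranks used are path counts. Hence $\cO$ and $\cS$ can be selected greedily by maximum flow computations.

\section*{Proof of Theorem~\ref{th:tight}}
\emph{Statement 1).} Take the edges $i\to j\to i$ and $i\to d_l\to j$ for $l=1,\dots,t-2$. The direct method gives $\sigma\le t$. Let $\cC$ satisfy \eqref{eq:path}. A minimum $\bar\cC$--$\cP'$ disconnecting set misses some path from $\bar\cC$ to $i$, so it contains every $d_l$. It also contains a vertex of $\bar\cW$, since every vertex of $\bar\cC$ reaches $\bar j$ within $\bar\cW$. Hence $b_{\bar\cC\to\cP'}\ge t-1$ and $|\cC|\ge t$.

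\emph{A common construction.} Start from a bipartite graph with sides $\cU$ and $\cD$ and a distinguished vertex $u_0\in\cU$. Build an acyclic network with the following edges:
\begin{itemize}
\item $u_0\to i\to j$, and $i\to d$ for each neighbor $d$ of $u_0$;
\item $u\to d$ for each $u\in\cU\setminus\{u_0\}$ and each neighbor $d$ of $u$;
\item $d\to j$ and $d\to y$ for all $d\in\cD$ and all $y$ in a further, possibly empty, node set $\cY$;
\item $c_l\to s$ for all $s\in\{i,j\}\cup\cD\cup\cY$, where $c_1,\dots,c_\nu$ are new nodes and $\nu=2|\cU|+1$.
\end{itemize}
Fix a regular model with $G_{ji}\ne0$ and put $Q=T_{\cD\cU}$. The rank of each submatrix of $Q$ is the matching number of the corresponding bipartite subgraph. A \emph{circuit} is a minimal dependent set of columns of $Q$. In each use below, some circuit contains $u_0$.

\begin{lemma}\label{lem:gadget}
A set of at most $\nu$ sensors satisfies \eqref{eq:path} if and only if it contains a circuit through $u_0$. Hence $\tau$ is the smallest size of such a circuit. Moreover, $\lambda=2\tau+1$.
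\end{lemma}
\begin{proof}
A sensor set $\cZ$ satisfies \eqref{eq:path} exactly when some column $\zeta$ has
\begin{equation}\label{eq:zeta}
\Psi_{\cP'\bar\cZ}\zeta=0,\qquad\Psi_{i\bar\cZ}\zeta\ne0 .
\end{equation}
Let $|\cZ|\le\nu$. The rows $c_1,\dots,c_\nu\in\cP'$ vanish on the columns $\bar\cU$. They have full column rank on the remaining columns of $\bar\cZ$: use the path $\bar c_l\to c_l$ for each $c_l\in\cZ$, and paths $\bar s\to\bar c_l\to c_l$ with distinct unused $c_l$ for the other nodes $s$. Hence $\zeta$ is supported on $\cU$.

On these columns, $\Phi_{\cdot\cU}=T_{\cdot\cU}\Omega_{\cU\cU}$ with $\Omega_{\cU\cU}$ diagonal. Row $\bar j$ vanishes, and row $i$ is nonzero only at $u_0$. So \eqref{eq:zeta} describes a dependence among columns of $Q$ that involves $u_0$. This proves the first two claims.

The direct method needs more than $\nu\ge2\tau+1$ sensors. Suppose that Proposition~\ref{pr:det} applies with at most $2\tau$ sensors, and write $\cS=\bar\cZ$. A nonzero $\zeta$ in the kernel of $\Psi_{\cO\cS}$ satisfies \eqref{eq:zeta}, so its support $\cZ_0\subseteq\cU$ has at least $\tau$ elements. None of the rows $\cZ_0\cup\{i,j\}$ annihilates $\zeta$, where for $j$ we use \eqref{eq:row}. These measured nodes thus lie outside $\cO$, while $|\cO|=|\cZ|-1\ge\tau-1$. This requires $2\tau+1$ sensors, a contradiction. Theorem~\ref{th:main} gives the matching upper bound.
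\end{proof}

\emph{Statement 2).} Let $\cY=\emptyset$ and $|\cD|=t-1$. Join $u_0$ to all of $\cD$, and give each $d\in\cD$ one private neighbor in $\cU$. The only circuit is $\cU$, so $\tau=t$.

An identifying set of at most $2t$ sensors would contain $\cU\cup\{i,j\}$ by Theorem~\ref{th:nec} and Lemmas~\ref{lem:old} and~\ref{lem:gadget}. It would therefore miss some $d\in\cD$. Adding $z^{-1}$ to $G_{di}$ and subtracting $z^{-1}G_{jd}$ from $G_{ji}$ changes no signal except $w_d$, which contradicts generic identifiability. Hence $\sigma=2t+1$.

\emph{Statement 3).} Let $t\ge2$ and $|\cY|=t^2$. For $g,h\in\{1,\dots,t\}$, take a complete bipartite block with sides $\cU_{gh}$ and $\cD_{gh}$ of size $t$. Call one vertex of each $\cD_{gh}$ its hub. Join a further vertex $u_g$ to the $t$ hubs with first index $g$, and join $u_0$ to all hubs. Let $\cU_g$ and $\cD_g$ be the unions of the blocks over $h$.

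We first show that the $t^3+t^2+t+3$ sensors $\cC=\cU\cup\cY\cup\{i,j\}$ identify the module. The data determine $T_{\cC\cU}=\Phi_{\cC\cU}\Phi_{\cU\cU}^{-1}$, and in particular
\[
X\triangleq T_{\cY\cU}=G_{\cY\cD}Q .
\]
At a regular model, the square matrix $X_{\cY\cU_g}$ is nonsingular. Let $\xi_g$ be the vector supported on $\cU_g$ with $X\xi_g=X\e_{u_g}$, and let $\xi_{gh}$ be its part on $\cU_{gh}$. These vectors depend only on the data.

In every model with these data, $G_{\cY\cD_g}$ is nonsingular, so $Q\xi_g=Q\e_{u_g}$. Thus $Q\xi_{gh}$ is supported on the hub of $\cD_{gh}$. At the regular model its entry there is nonzero, and the $t^2$ hub columns of $G_{\cY\cD}$ are independent. The vectors $X\xi_{gh}$ therefore form a basis. This is a property of the data, so the hub columns are independent in every model with these data.

Choose $\gamma_{gh}$ so that $\zeta=\e_{u_0}-\sum\gamma_{gh}\xi_{gh}$ satisfies $X\zeta=0$. In every such model, $Q\zeta$ is supported on the hubs and annihilated by $G_{\cY\cD}$, so $Q\zeta=0$. From $T_{j\cU}=G_{ji}T_{i\cU}+G_{j\cD}Q$ we obtain
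\[
G_{ji}=T_{j\cU}\zeta/T_{iu_0} .
\]
Hence $\sigma\le t^3+t^2+t+3$.

Next let $\zeta$ be any vector with $Q\zeta=0$ and $\zeta_{u_0}\ne0$ at the regular model. The $t-1$ non-hub rows of a block involve only $\cU_{gh}$, and all their maximal minors are nonzero. So $\zeta$ is either zero or nowhere zero on $\cU_{gh}$. If it vanished on two blocks with the same $g$, their hub rows would give a nonsingular system for $(\zeta_{u_0},\zeta_{u_g})$ and force $\zeta_{u_0}=0$. Therefore $\tau\ge t^2(t-1)$. By Lemma~\ref{lem:gadget} and Theorem~\ref{th:main}, $\lambda/\sigma\to2$ as $t\to\infty$.

\emph{Statement 4).} Approximating the minimum size $k$ of a set cover within any constant factor is NP-hard \cite{RS}. Given an instance with universe $E$, put $W=|E|+1$ and $\cY=\emptyset$. Let $\cD$ consist of $E$ and a block $\cD_S$ of $W$ vertices for each set $S$. Join $u_0$ to $E$. For each pair $e\in S$, join a vertex $u_{eS}$ to $e$ and to all of $\cD_S$. Give each vertex of each block a private neighbor.

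By Hall's theorem and minimality, a circuit has more elements than neighbors. If it contains $u_0$, then for each $e$ it contains some $u_{eS}$, because row $e$ must cancel. These sets $S$ cover $E$. So the circuit has at least $1+|E|+Wk$ elements.

Conversely, take a minimum cover. Choose one $u_{eS}$ for each $e$, with $S$ in the cover, and the private neighbors of the blocks of the cover. These $|E|+Wk$ vertices are perfectly matched to their neighbors, which include $E$. Their columns thus span column $u_0$.

Hence $\tau=W(k+1)$, and Theorem~\ref{th:main} gives $k\le\sigma/W\le5k$. The network has polynomial size, so a constant-factor approximation of $\sigma$ yields one of $k$.

\section*{Proof of Proposition~\ref{pr:var}}
The residual $\varepsilon$ is uncorrelated with $w_\cC$ and hence independent of it. Let $B$ have the rows $\Phi_{i\cC}$ and $\Phi_{\cO\cC}$, and let hats denote sample covariances. The estimation error of $(G_{ji},\beta)$ is
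\[
\hat\Phi_{\varepsilon\cC}\hat\Phi_{\cC\cC}^{-1}\hat B^\star\big(\hat B\hat\Phi_{\cC\cC}^{-1}\hat B^\star\big)^{-1}.
\]
By the central limit theorem, its asymptotic covariance is $N^{-1}\Phi_\varepsilon(B\Phi_{\cC\cC}^{-1}B^\star)^{-1}$. The first diagonal entry of the inverse is $\rho^{-2}$, by the Schur complement formula.

For the lower bound, choose a row $a$ supported on $\cO\cup\{i\}$ with $a_i=1$ and $\|a\Phi_{\cdot\cC}\|=\rho$. As in the proof of Lemma~\ref{lem:rank}, the values $G+\theta\e_ja$ with small real $\theta$ are attained in $\cM$. At $\theta=0$, the derivative $\dot\Phi_{\cC\cC}$ is $T_{\cC j}\,a\Phi_{\cdot\cC}$ plus its adjoint. Since $\Phi_{\cC\cC}\succeq T_{\cC j}\Omega_{jj}(T_{\cC j})^\star$, the Fisher information per sample satisfies
\[
\operatorname{tr}\big[(\Phi_{\cC\cC}^{-1}\dot\Phi_{\cC\cC})^2\big]
\le4\rho^2\,(T_{\cC j})^\star\Phi_{\cC\cC}^{-1}T_{\cC j}\le4\rho^2/\Omega_{jj}.
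\]
The Cram\'er--Rao inequality for the real part of $G_{ji}$ completes the proof.

\begin{thebibliography}{99}
\bibitem{GW} J. Gon\c{c}alves and S. Warnick, ``Necessary and sufficient conditions for dynamical structure reconstruction of LTI networks,'' \emph{IEEE Trans. Autom. Control}, vol.~53, 2008.

\bibitem{VdH} P. M. J. Van den Hof, A. Dankers, P. S. C. Heuberger, and X. Bombois, ``Identification of dynamic models in complex networks with prediction error methods: Basic methods for consistent module estimates,'' \emph{Automatica}, vol.~49, 2013.

\bibitem{Dankers16} A. Dankers, P. M. J. Van den Hof, X. Bombois, and P. S. C. Heuberger, ``Identification of dynamic models in complex networks with prediction error methods: Predictor input selection,'' \emph{IEEE Trans. Autom. Control}, vol.~61, 2016.

\bibitem{MS} D. Materassi and M. V. Salapaka, ``Signal selection for estimation and identification in networks of dynamic systems: A graphical model approach,'' \emph{IEEE Trans. Autom. Control}, vol.~65, 2020.

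\bibitem{RV} K. R. Ramaswamy and P. M. J. Van den Hof, ``A local direct method for module identification in dynamic networks with correlated noise,'' \emph{IEEE Trans. Autom. Control}, vol.~66, 2021.

\bibitem{Dankers15} A. Dankers, P. M. J. Van den Hof, X. Bombois, and P. S. C. Heuberger, ``Errors-in-variables identification in dynamic networks: Consistency results for an instrumental variable approach,'' \emph{Automatica}, vol.~62, 2015.

\bibitem{JM1} S. Jahandari and D. Materassi, ``Sufficient and necessary graphical conditions for MISO identification in networks with observational data,'' \emph{IEEE Trans. Autom. Control}, vol.~67, 2022.

\bibitem{JM2} S. Jahandari and D. Materassi, ``Optimal selection of observations for identification of multiple modules in dynamic networks,'' \emph{IEEE Trans. Autom. Control}, vol.~67, 2022.

\bibitem{Weerts} H. H. M. Weerts, P. M. J. Van den Hof, and A. G. Dankers, ``Identifiability of linear dynamic networks,'' \emph{Automatica}, vol.~89, 2018.

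\bibitem{HGB} J. M. Hendrickx, M. Gevers, and A. S. Bazanella, ``Identifiability of dynamical networks with partial node measurements,'' \emph{IEEE Trans. Autom. Control}, vol.~64, 2019.

\bibitem{ShiFull} S. Shi, X. Cheng, and P. M. J. Van den Hof, ``Generic identifiability of subnetworks in a linear dynamic network: The full measurement case,'' \emph{Automatica}, vol.~137, 2022.

\bibitem{LH} A. Legat and J. M. Hendrickx, ``Local network identifiability with partial excitation and measurement,'' in \emph{Proc. IEEE Conf. Decis. Control}, 2020.

\bibitem{HMA} A. Hansson, J. V. Galv\~ao da Mata, and M. S. Andersen, ``Informativity and identifiability for identification of networks of dynamical systems,'' arXiv:2602.20107, 2026.

\bibitem{Hansson} A. Hansson, ``Generic local identifiability does not imply generic global identifiability in linear dynamic networks,'' arXiv:2610.18228, 2026.

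\bibitem{Shi} S. Shi, X. Cheng, and P. M. J. Van den Hof, ``Single module identifiability in linear dynamic networks with partial excitation and measurement,'' \emph{IEEE Trans. Autom. Control}, vol.~68, 2023; arXiv:2012.11414.

\bibitem{STD} S. Sullivant, K. Talaska, and J. Draisma, ``Trek separation for Gaussian graphical models,'' \emph{Ann. Statist.}, vol.~38, 2010.

\bibitem{Reiter} N.-D. Reiter, J. Wahl, A. Gerhardus, and J. Runge, ``Causal inference on process graphs, part II: Causal structure and effect identification,'' arXiv:2406.17422, 2024.

\bibitem{Weihs} L. Weihs \emph{et al.}, ``Determinantal generalizations of instrumental variables,'' \emph{J. Causal Inference}, vol.~6, 2018.

\bibitem{FDD} R. Foygel, J. Draisma, and M. Drton, ``Half-trek criterion for generic identifiability of linear structural equation models,'' \emph{Ann. Statist.}, vol.~40, 2012.

\bibitem{Miao} W. Miao, Z. Geng, and E. J. Tchetgen Tchetgen, ``Identifying causal effects with proxy variables of an unmeasured confounder,'' \emph{Biometrika}, vol.~105, 2018.

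\bibitem{Schrijver} A. Schrijver, \emph{Combinatorial Optimization: Polyhedra and Efficiency}. Springer, 2003.

\bibitem{ZL} B. van der Zander and M. Li\'skiewicz, ``On searching for generalized instrumental variables,'' in \emph{Proc. AISTATS}, 2016.

\bibitem{Mason} J. H. Mason, ``On a class of matroids arising from paths in graphs,'' \emph{Proc. London Math. Soc.}, vol.~25, 1972.

\bibitem{RS} R. Raz and S. Safra, ``A sub-constant error-probability low-degree test, and a sub-constant error-probability PCP characterization of NP,'' in \emph{Proc. ACM Symp. Theory Comput.}, 1997.
\end{thebibliography}

\end{document}
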